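# Expressive Completeness of Synchronous Team CTL with Hidden Propositions at Bounded Degree and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krebs, Meier and Virtema evaluate CTL formulas on teams, finite multisets of states that move in lockstep. We determine what this synchronous semantics expresses with hidden propositions, that is, under an existential bisimulation quantifier over finite structures. Fix bounds on the out-degree and on the number of distinct states in a team; multiplicities are arbitrary. Then, on teams with at least two members, the definable properties are exactly those that are recursively enumerable, bisimulation invariant and downward closed. Neither bound can be dropped. At bounded out-degree and fixed team size $k\ge2$, hiding with polynomial overhead captures bisimulation-invariant NP. The method also gives two results on the original logic, without hiding. Every nontrivial PSPACE problem is polynomial-time equivalent to model checking one fixed formula. Satisfiability in a finite structure by a team of size $k$ is undecidable for every $k\ge2$.

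## I. Introduction

Clarke and Emerson introduced computation tree logic to specify and synthesise concurrent programs [3]. The logic owes much of its success to its limits. It defines only regular tree properties, so that model checking is fast and satisfiability is decidable.

Team semantics, due to Hodges [4] and developed by Väänänen [5], evaluates a formula on many points at once. Its central theorems describe the definable properties by closure conditions. Dependence logic defines the downward closed existential second-order properties that contain the empty team [6]. Extended modal dependence logic defines the nonempty downward closed properties that are invariant under bounded bisimulation [7].

Krebs, Meier and Virtema [1] brought the two subjects together, with parallel computation in mind. Their asynchronous semantics evaluates a formula separately at each member of a team. In their synchronous semantics all members advance together and must meet an eventuality at the same moment. They began to compare the expressive power of the two, and proposed to study dependence atoms and the complexity of fixed formulas. As far as we know, no counterpart of the theorems above has been found for the synchronous logic.

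We prove one for *projective* definability. A formula may mention auxiliary propositions, and a team has the defined property if some finite, visibly bisimilar team satisfies the formula. This form of hiding is usually mild. For classical CTL it stays inside the modal $\mu$-calculus [8], and for modal team logic it adds nothing [9]. With two synchronous members it reaches the recursively enumerable properties.

*Related work.* The journal version [2] of [1] treats the synchronous logic. It shows that model checking is PSPACE-complete and that satisfiability by a nonempty team is EXPTIME-complete. It lists satisfiability with Boolean negation and generalised atoms as open. Undecidability is known for temporal team logics on possibly infinite sets of traces, with additional connectives or atoms [10, 11, 12]. Our formulas are plain CTL and our teams are finite. Other relatives are CTL with synchronisation operators [13] and quantified CTL [14].

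Several ideas are borrowed. Characterisations by auxiliary predicates go back to Craig and Vaught [15] and Fagin [16]. Halpern and Vardi [17] measure distances on one run by "yardsticks" on others. Agreement between two processes is known to encode computations in distributed synthesis [18] and in consensus games [19]. Giving each automaton one tape cell to check is the idea behind Kozen's bound for automata intersection [20].

*Results.* All structures are finite. The *width* of a team is its number of distinct states.

1. At bounded out-degree and width, we characterise the projectively definable classes (Theorem 9). On teams with at least two members, they are the recursively enumerable, bisimulation invariant, downward closed ones. Both bounds are needed (Theorem 12).
2. At bounded out-degree and fixed team size $k\ge2$, polynomial-size hiding captures bisimulation-invariant NP (Theorem 11).
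3. Every nontrivial PSPACE problem is polynomial-time equivalent to the synchronous model checking problem of a fixed formula (Theorem 13).
4. For each $k\ge2$, synchronous satisfiability by a team of size $k$ is $\Sigma^0_1$-complete (Theorem 14). This corrects the closing remark of [1] that prescribing the team size leaves the problem EXPTIME-complete. Satisfiability with Boolean negation is undecidable as well.

*Structure of the paper.* Section II fixes notation. Section III shows that two members can enforce a delay line of unspecified length. Section IV uses delay lines to characterise expressive power, and Section V applies them to the decision problems.

## II. Preliminaries

### A. Complexity

We abbreviate "recursively enumerable" to r.e. and write $[d]=\{1,\dots,d\}$. A language is *nontrivial* if it and its complement are nonempty. An LBA is a nondeterministic Turing machine confined to the cells of its input.

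A *tile system* over an alphabet $\Gamma$ consists of a finite set $D$, a map $h\colon D\to\Gamma$, subsets $D_0,D_{\rm row},D_{\rm acc}\subseteq D$, and relations $H,V\subseteq D^2$. Tiles related by $V$ have the same image under $h$. An *$N$-tiling* is a finite or infinite sequence $a_1a_2\cdots$ of tiles such that:

- $a_1\in D_0$;
- $a_t\in D_{\rm row}$ iff $t\equiv1\pmod N$;
- $(a_t,a_{t+1})\in H$ and $(a_t,a_{t+N})\in V$ whenever these positions exist.

Writing the configurations of a computation in successive rows, and repeating the accepting one forever, gives the following standard fact.

**Proposition 1** (cf. [21]). *From an LBA $M$ one can compute a tile system with these properties.*

*(a) If an $N$-tiling contains a tile of $D_{\rm acc}$, then it has length at least $N$ and $M$ accepts $h(a_1)\cdots h(a_N)$.*

*(b) If $M$ accepts a word $y$ of length $N\ge1$ in $\tau$ steps, then some infinite $N$-tiling has image $y^\omega$, contains a tile of $D_{\rm acc}$, and is $N$-periodic after position $(\tau+2)N$.*

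### B. Temporal Logic

CTL formulas are given by
$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid \mathsf{PX}\varphi\mid \mathsf P[\varphi\,\mathsf U\,\varphi]\mid \mathsf P[\varphi\,\mathsf W\,\varphi],$$
where $\mathsf P\in\{\mathsf A,\mathsf E\}$. As usual, $\mathsf{PF}\varphi=\mathsf P[\top\,\mathsf U\,\varphi]$ and $\mathsf{PG}\varphi=\mathsf P[\varphi\,\mathsf W\,\bot]$.

A Kripke structure $K=(W,R,\eta)$ over a finite set $\Phi$ of propositions has a finite set $W$ of states, a total relation $R$, and a labelling $\eta\colon W\to2^\Phi$. Paths are infinite and start at time $0$.

A *team* $T$ is a finite multiset of states. Its *members* are the individual occurrences, and $|T|$ counts them. A *subteam* arises by deleting members. A *path from $T$* is a path from one of the members. A *run* $\rho$ of $T$ chooses one path from each member, and $\rho(t)$ is the team of their states at time $t$.

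**Definition 2** (Synchronous semantics [1]).

- $K,T\models p$ (or $\neg p$) iff every member satisfies the literal.
- $K,T\models\varphi\wedge\psi$ iff $K,T\models\varphi$ and $K,T\models\psi$.
- $K,T\models\varphi\vee\psi$ iff $T$ can be partitioned into a team satisfying $\varphi$ and a team satisfying $\psi$.

The quantifiers $\mathsf E$ and $\mathsf A$ range over the runs $\rho$ of $T$. A run satisfies

- $\mathsf X\varphi$ iff $K,\rho(1)\models\varphi$;
- $\varphi\,\mathsf U\,\psi$ iff $K,\rho(t)\models\psi$ for some $t$, and $K,\rho(t')\models\varphi$ for all $t'<t$;
- $\varphi\,\mathsf W\,\psi$ iff it satisfies $\varphi\,\mathsf U\,\psi$, or $K,\rho(t)\models\varphi$ for all $t$.

We use three facts from [1, 2]. The empty team satisfies every formula. On singletons the semantics is the classical one. Satisfaction passes to subteams. In particular, if a team satisfies $\varphi$, each member satisfies $\varphi$ classically.

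Model checking is decidable by running the usual labelling algorithm on all teams with at most $|T|$ members. For bounded $|T|$ this takes polynomial time.

**Definition 3** (Expansion). Two pairs $(K,T)$ and $(K',T')$ are *$\Phi$-bisimilar* if their members can be matched one to one so that matched states are bisimilar with respect to the propositions in $\Phi$. An *expansion* of a pair over $\Phi$ is a $\Phi$-bisimilar pair over some $\Phi'\supseteq\Phi$.

Thus an expansion may duplicate states and give the copies different hidden labels. It cannot add or remove visible behaviour, insert silent steps, or change the size of the team.

## III. Properties of the Synchronous Semantics

**Lemma 4** (Invariance and amalgamation). *$\Phi$-bisimilar pairs satisfy the same formulas over $\Phi$. Two expansions of one pair that use disjoint sets of new propositions have a common expansion.*

*Proof.* The first claim follows by induction on formulas, because partitions and runs transfer along the matching. For the second, use the standard construction [9, Lemma 5.1]. Its states are the $\Phi$-bisimilar pairs of states of the two expansions, with componentwise edges and united labels. Its team consists of the matched pairs of members. ∎

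A formula is *flat* if it holds in a team exactly when it holds at every member. It is *2-coherent* [22] if it holds in a team whenever it holds in all subteams with at most two members. A proposition is *uniform* in $(K,T)$ if all paths from $T$ agree on it at each time $t\ge1$.

For propositional $\alpha$, let $\alpha\to\psi$ stand for $\neg\alpha\vee\psi$, with the negation pushed inward. Put
$$\mathrm{const}(b):=\mathsf E[b\,\mathsf W\,\neg b],\qquad \mathrm{unif}(b):=\mathsf{AX}\,\mathsf{AG}\,\mathrm{const}(b).$$

**Lemma 5** (Basic formulas).

*(a) Formulas built from literals with $\wedge,\vee,\mathsf{EX},\mathsf{AX},\mathsf{AG}$ are flat.*

*(b) A team satisfies $\alpha\to\psi$ iff the subteam of its members that satisfy $\alpha$ satisfies $\psi$.*

*(c) If $\mathrm{const}(b)$ holds, all members agree on $b$. If the members agree on $b$ at all times of some run, then $\mathrm{const}(b)$ holds.*

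*(d) If $b$ is uniform, then $\mathrm{unif}(b)$ holds. For $|T|\ge2$ the converse is true. The formula $\mathrm{unif}(b)$ is 2-coherent.*

*Proof.* Part (a) is an induction, (b) follows from downward closure, and (c) is read off Definition 2. By (c), $\mathrm{unif}(b)$ says that any two paths from different members agree on $b$ from time $1$ on. If $|T|\ge2$, two paths from the same member can both be compared with a path from another member. This gives (d). ∎

A *track* with values in a finite set is a family of propositions $x{=}a$, exactly one of which holds in each state. A *local rule* is one of the following:

- a propositional condition at time $0$ or $1$;
- a propositional condition on consecutive states of every path, from a fixed time on;
- a demand that every reachable state have a successor with prescribed labels.

Local rules are expressed by flat formulas. We tacitly include the rules saying that each track has exactly one value.

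The next lemma is our main tool. A *delay rule* $\alpha\leadsto\beta$ is a pair of propositional formulas. Let $\mathcal L$ be a finite set of delay rules and $\mathit{tick}$ a proposition. We say that $(K,T)$ *obeys $(\mathit{tick},\mathcal L)$ with period $N\ge1$* if, on every path from $T$ and for every $t\ge1$,

- $\mathit{tick}$ holds at time $t$ iff $t\equiv1\pmod N$, and
- for each rule $\alpha\leadsto\beta$, if $\alpha$ holds at time $t$, then $\beta$ holds at time $t+N$.

We then call the times $jN+1,\dots,(j+1)N$ *block $j$*, for $j\ge0$.

**Lemma 6** (Delay lines). *From $\mathit{tick}$ and $\mathcal L$ one can compute a formula $\Delta=\Delta(\mathit{tick},\mathcal L)$, with six fresh propositions, such that:*

*(a) If $K,T\models\Delta$ and $|T|\ge2$, then $(K,T)$ obeys $(\mathit{tick},\mathcal L)$ with some period.*

*(b) If $(K,T)$ does not use the fresh propositions and obeys $(\mathit{tick},\mathcal L)$ with period $N$, then it has an expansion with $O(N|W|)$ states that satisfies $\Delta$. The expansion is computable in time polynomial in $N$ and the size of $(K,T)$.*

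*(c) $\Delta$ is 2-coherent.*

*Proof.* A path may carry a start mark $s$ and an end mark $e$, which make it a yardstick for the paths of the other members. The marks $s'$ and $e'$ announce $s$ and $e$ one step early, and $\mathit{idle}$ allows the marks to be postponed. The last proposition $c$ gives each path a colour. Write $c^1=c$ and $c^0=\neg c$.

Let $\mathcal L'$ be $\mathcal L$ together with $\mathit{tick}\leadsto\mathit{tick}$, $\neg\mathit{tick}\leadsto\neg\mathit{tick}$ and $s'\leadsto e'$. The formula $\Delta$ is the conjunction of the following, over all $i\in\{0,1\}$ and all rules $\alpha\leadsto\beta$ in $\mathcal L'$:

$$\mathsf{EX}(c^i\wedge \mathit{idle})\wedge\mathsf{EX}(c^i\wedge s')\wedge\mathsf{EX}(c^i\wedge s),\tag{1}$$

$$\mathsf{AX\,AG}\big((c^i\to\mathsf{AX}c^i)\wedge(\mathit{idle}\to(\mathsf{EX}\,\mathit{idle}\wedge\mathsf{EX}s'))\wedge(s'\to\mathsf{AX}s)\wedge(e'\to\mathsf{AX}e)\big),\tag{2}$$

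$$\mathsf{AX}\,\mathit{tick}\wedge\mathrm{unif}(\mathit{tick}),\tag{3}$$

$$\mathsf{AX}\big(s\to\mathsf{AX\,A}[\neg\mathit{tick}\;\mathsf U\;(\mathit{tick}\wedge e)]\big),\tag{4}$$

$$\mathsf{AX\,AG}\Big(\big((c^i\wedge\alpha)\vee(c^{1-i}\wedge s)\big)\to\mathsf{AG}\big(((c^i\wedge\neg\beta)\vee(c^{1-i}\wedge e))\to\mathrm{const}(c)\big)\Big).\tag{5}$$

We call the two antecedents in (5) its *filters*.

(a) By (2), every path keeps one colour from time $1$ on. By (3), $\mathit{tick}$ is uniform and holds at time $1$. By (1) and (4) it holds again later, say first at time $N+1$. Consider the following statement.

> $Y(t)$: from every member there is a path of each colour that has $s$ at time $t$ and $e$ at time $t+N$.

We first show that $Y(t)$ makes every rule of $\mathcal L'$ true at time $t$ on every path. Suppose that a path of colour $i$ has $\alpha$ at time $t$ and $\neg\beta$ at time $t+N$. By $Y(t)$, another member has a yardstick of colour $1-i$. Both paths pass the first filter at time $t$ and the second at time $t+N$. They disagree on $c$, which contradicts (5).

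Now $Y(1)$ follows from (1) and (4). Assume $Y(t)$, and fix a member and a colour. By (1) and (2), some path of that colour from that member has $s'$ at time $t$. The rule $s'\leadsto e'$ gives it $e'$ at time $t+N$. By (2) it has $s$ at time $t+1$ and $e$ at time $t+1+N$. This proves $Y(t+1)$.

Hence all rules of $\mathcal L'$ hold at all times $t\ge1$. The two rules for $\mathit{tick}$ place it exactly at the times $t\equiv1\pmod N$.

(b) Define a graph with a root and one part for each colour. A part has a chain $0\to1\to\dots\to N+2$ with a loop at its end. The labels $s',s,e',e$ sit at $0,1,N,N+1$, respectively. The part also has a state labelled $\mathit{idle}$, with a loop and an edge to $0$. The root has edges to the idle state, to $0$ and to $1$ in both parts.

Take the synchronous product of $K$ with this graph, and start every member at the root. Formulas (1)–(4) hold, and all paths obey $\mathcal L'$ with period $N$.

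For (5), consider the members that pass the two filters at times $t\le t'$ of a run. If one has colour $1-i$, it has $s$ at $t$ and $e$ at $t'$, so $t'=t+N$. Then none has colour $i$, since it would violate $\alpha\leadsto\beta$. So they all have the same colour forever, and $\mathrm{const}(c)$ holds.

(c) Let $|T|\ge2$, and let all subteams with at most two members satisfy $\Delta$. Then (1)–(3) hold in $T$ by Lemma 5. Formula (4) holds because it holds at each member and $\mathit{tick}$ is uniform. If (5) failed, some team passing both filters would violate $\mathrm{const}(c)$. Colours persist, so this team would contain both colours. Two members of $T$ would then already refute (5). ∎

We also need to recover the asynchronous, member-by-member reading of a formula. The proof is the usual labelling by subformulas, with a shared deadline for eventualities.

**Lemma 7** (Desynchronisation). *For every formula $\alpha$ there is a formula $\alpha^\flat$ such that a pair $(K,T)$ over $\Phi$ has an expansion satisfying $\alpha^\flat$ iff each member, taken alone, has an expansion satisfying $\alpha$.*

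*Proof.* Take fresh propositions $\mathit{beat}$, $g_\beta$ for each subformula $\beta$, and $o_\beta$ for each until-subformula. Let $\alpha^\flat=g_\alpha\wedge\mathsf{AG\,AF}\,\mathit{beat}\wedge\mathsf{AG}\,\theta$, where $\theta$ is the conjunction of the following flat formulas:

- $g_\beta\to\beta$ for literals $\beta$;
- $g_{\gamma\circ\chi}\to(g_\gamma\circ g_\chi)$ for $\circ\in\{\wedge,\vee\}$, and $g_{\mathsf{PX}\gamma}\to\mathsf{PX}g_\gamma$;
- $g_\beta\to(g_\chi\vee(g_\gamma\wedge\mathsf{PX}g_\beta))$ for $\beta=\mathsf P[\gamma\,\mathsf U\,\chi]$ and for $\beta=\mathsf P[\gamma\,\mathsf W\,\chi]$;
- $(g_\beta\wedge \mathit{beat})\to o_\beta$ and $o_\beta\to(g_\chi\vee(g_\gamma\wedge\mathsf{PX}(o_\beta\wedge\neg \mathit{beat})))$ for $\beta=\mathsf P[\gamma\,\mathsf U\,\chi]$.

If a state satisfies $\alpha^\flat$ classically, then $g_\beta$ implies $\beta$ at all reachable states, by induction on $\beta$. An until cannot be postponed forever: at the next beat it acquires $o_\beta$, and it must then be fulfilled before the beat after that. So the state satisfies $\alpha$.

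Conversely, let $T$ be nonempty and take the disjoint union of the expansions of its members. Say it has $n$ states. Form its product with the cycle $0\to\dots\to n-1\to0$. Put $\mathit{beat}$ at $0$ and start all members there. Let $g_\beta$ record the truth of $\beta$. Let $o_\beta$ hold at $(w,j)$ iff $\beta$ is fulfilled from $w$ within $n-1-j$ steps, on some path or on all paths according to $\mathsf P$.

A true until is fulfilled within $n-1$ steps, so $\theta$ holds everywhere. All members see the beats together, so the team satisfies $\mathsf{AG\,AF}\,\mathit{beat}$. ∎

## IV. Expressive Power

Fix a finite set $\Phi$ of visible propositions.

**Definition 8.** Let $\mathfrak K_{k,d}$ be the class of pairs $(K,T)$ over $\Phi$ in which every state has at most $d$ successors and $T$ has width at most $k$. A class $\mathfrak F\subseteq\mathfrak K_{k,d}$ is *projectively definable* if there is a CTL formula $\varphi$ such that, for all $(K,T)\in\mathfrak K_{k,d}$,
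$$(K,T)\in\mathfrak F\iff\text{some expansion of }(K,T)\text{ satisfies }\varphi .$$

The pairs in $\mathfrak K_{k,d}$ describe arbitrarily many copies of at most $k$ processes. They include the teams of size at most $k$ used for $k$-definability in [1]. Expansions are finite, but need not respect the two bounds. Closure under bisimilarity is understood within $\mathfrak K_{k,d}$.

**Theorem 9.** *Let $k,d\ge1$. A class $\mathfrak F\subseteq\mathfrak K_{k,d}$ is projectively definable iff*

1. *$\mathfrak F$ is r.e.;*
2. *$\mathfrak F$ is closed under bisimilarity;*
3. *$\mathfrak F$ contains the pairs with empty team and is closed under subteams; and*
4. *on singleton teams, $\mathfrak F$ is projectively defined by some formula of classical CTL.*

*In particular, among teams with at least two members, the projectively definable classes are exactly the r.e. classes closed under bisimilarity and under subteams with at least two members.*

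Condition 4 cannot be avoided, since a singleton has no partner to synchronise with. The substance of the theorem is the following proposition.

**Proposition 10.** *Let $\mathfrak F\subseteq\mathfrak K_{k,d}$ be r.e. and closed under bisimilarity. From a machine accepting $\mathfrak F$ one can compute a formula $\varphi_{\mathfrak F}$ such that:*

*(a) Every $(K,T)\in\mathfrak F$ has an expansion satisfying $\varphi_{\mathfrak F}$. If the given machine runs in nondeterministic polynomial time, the expansion has size polynomial in $|W|+|T|$.*

*(b) If $K',T'\models\varphi_{\mathfrak F}$ and $|T'|\ge2$, then $(K',T')$ is $\Phi$-bisimilar to $(K,S)$ for some $(K,T)\in\mathfrak F$ and some subteam $S$ of $T$.*

*Proof.* All paths will display a common certificate that describes a pair in $\mathfrak F$. A long delay line checks the certificate. The difficulty is to show that it describes the very structure on which it is written. For this, a short delay line holds any piece of a path until that piece is found in the certificate.

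**Step 1: Certificates.** A *template* $\mathcal A$ consists of a number $\ell\ge1$, the set $Q=\{0,\dots,k\}^\ell$, maps $\delta\colon Q\times[d]\to Q$ and $\lambda\colon Q\to2^\Phi$, and numbers $n_1,\dots,n_k\ge0$. We extend $\delta$ to words of directions.

The structure $K_{\mathcal A}$ has states $Q$, edges $q\to\delta(q,a)$ and labelling $\lambda$. The team $T_{\mathcal A}$ has $n_i$ copies of the constant word $q_i=i\cdots i$, for $i\in[k]$.

Every pair in $\mathfrak K_{k,d}$ is bisimilar to some $(K_{\mathcal A},T_{\mathcal A})$ with $\ell=O(1+\log|W|)$. To see this, embed $W$ in $Q$, sending the distinct states of the team to $q_1,q_2,\dots$. List the successors of each state with repetitions, and give unused states a loop.

Let $X=\{0,\dots,k\}\times[d]\times2^\Phi$ and $\Lambda=X\times\{0,\dots,k\}$. A word in $\Lambda^\ell$ is a quadruple $(q,u,o,q')$ of words of length $\ell$. It is a *record* of $\mathcal A$ if
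$$q'=\delta(q,u)\quad\text{and}\quad o_j=\lambda(\delta(q,u_1\cdots u_{j-1}))\ \text{ for all }j\in[\ell].$$
There are $((k+1)d)^\ell$ records. A *certificate* for $\mathcal A$ is a word $x$, of length divisible by $\ell$, with four tracks:

- $\mathit{tick}$ marks the positions congruent to $1$ modulo $\ell$;
- $\mathit{list}$ is a concatenation of records in which every record occurs;
- $\mathit{quota}$ has values in $\{0,\dots,k\}$ and takes each value $i\ge1$ exactly $n_i$ times;
- $\mathit{end}$ marks only the last position.

Let $C$ be the set of certificates for templates with $(K_{\mathcal A},T_{\mathcal A})\in\mathfrak F$. It is r.e. Let $M$ be an LBA that guesses a decomposition of its input as $x^m$ and simulates an acceptor for $C$ on $x$ in the available space. Then $M$ accepts only positive powers of words in $C$, and it accepts some power of each word in $C$.

In the polynomial-time case $C\in\mathrm{NP}$, because the template has size polynomial in $|x|$ and can be guessed. The exponent $m$ and the running time of $M$ can then be taken polynomial in $|x|$. Fix the tile system of $M$.

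**Step 2: The formula.** The formula $\varphi_{\mathfrak F}$ is the conjunction of (A)–(E) below. Subscripts denote times, and local rules with subscripts apply at all $t\ge1$.

(A) *The certificate.* Use a track $\mathit{tile}$ with values in $D$ and a proposition $\mathit{row}$. Impose these local rules:

- $\mathit{tile}_1\in D_0$ and $(\mathit{tile}_t,\mathit{tile}_{t+1})\in H$;
- $\mathit{row}_t$ holds iff $\mathit{tile}_t\in D_{\rm row}$;
- $(\mathit{tick},\mathit{list},\mathit{quota},\mathit{end})_t=h(\mathit{tile}_t)$.

Add $\mathrm{unif}(\mathit{tile}{=}a)$ for all $a\in D$, and $\mathsf{AX\,AF}(\mathit{tile}\in D_{\rm acc})$. Finally add $\Delta(\mathit{row},\mathcal L_1)$, where $\mathcal L_1$ has the rules $\mathit{tile}{=}a\leadsto(a,\mathit{tile})\in V$.

(B) *Naming states.* Use tracks $\mathit{name}\in\{0,\dots,k\}$, $\mathit{dir}\in[d]$, $\mathit{out}\in2^\Phi$ and $\mathit{type}\in[k]$, with these local rules:

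- every state has a successor with each value of $\mathit{dir}$;
- $\mathit{out}_t$ is the $\Phi$-label at time $t-1$;
- $\mathit{type}_t=\mathit{type}_{t-1}$.

With $\nu$ for "$\mathit{name}=\mathit{type}$", add $\mathsf{AX}(\nu\wedge\mathsf{AX\,A}[\nu\,\mathsf W\,\mathit{tick}])$.

(C) *Copying.* Use tracks $\mathit{rec},\mathit{echo}\in\Lambda$ and a proposition $\mathit{load}$. A local rule lets $\mathit{load}$ change its value only at a tick. Add $\Delta(\mathit{tick},\mathcal L_2)$, with its own fresh propositions. For $a\in X$ and $b\in\Lambda$, the set $\mathcal L_2$ has the rules
$$\begin{aligned}
(\mathit{name},\mathit{dir},\mathit{out})=a&\ \leadsto\ \mathit{rec}=(a,\mathit{name}),\\
\mathit{rec}=b&\ \leadsto\ (\mathit{load}\to \mathit{echo}=b),\\
\mathit{echo}=b&\ \leadsto\ (\neg \mathit{load}\to \mathit{echo}=b).
\end{aligned}$$

(D) *Looking up.* Abbreviate $\mathit{tick}\wedge\mathit{load}$ to $\mathit{start}$. Impose the local rules
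$$\begin{aligned}
\mathit{same}_t&\Rightarrow \mathit{echo}_t=\mathit{list}_t\ \wedge\ (\mathit{tick}_t\vee \mathit{same}_{t-1}),\\
\mathit{found}_t&\Rightarrow\neg \mathit{start}_t\ \wedge\ (\mathit{found}_{t-1}\vee(\mathit{tick}_t\wedge \mathit{same}_{t-1})),
\end{aligned}$$
and add
$$\mathsf{AG\,EX}\big(\mathit{tick}\to(\mathit{load}\wedge\mathsf{EX\,E}[\neg \mathit{start}\;\mathsf U\;\mathit{found}])\big).\tag{6}$$

(E) *Counting members.* Impose these local rules:

- $\mathit{wait}$ holds at time $0$, and $\mathit{wait}_{t-1}\Rightarrow \mathit{me}_t\vee(\mathit{wait}_t\wedge\neg \mathit{end}_t)$;
- $\mathit{me}_t\Rightarrow \mathit{quota}_t=\mathit{type}_t$;
- every state has a successor with $\mathit{coin}$ and one without.

Add
$$\mathsf{AG}(\mathit{me}\to\mathsf{AX}\,\mathrm{const}(\mathit{coin})).\tag{7}$$

**Step 3: Proof of (b).** Let $K',T'\models\varphi_{\mathfrak F}$ with $|T'|\ge2$. By (A) and Lemma 6(a), all paths carry the same infinite $N$-tiling for some $N$, and it contains an accepting tile. By Proposition 1, the certificate tracks spell $x^\omega$ for some $x\in C$.

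Let $x$ be a certificate for $\mathcal A$, where $(K_{\mathcal A},T_{\mathcal A})\in\mathfrak F$. The positions of $\mathit{tick}$ force the second delay line to have period $\ell$. From now on blocks have length $\ell$.

*Claim. On every path $\pi$ from $T'$, the $\mathit{rec}$-word of every block $j\ge1$ is a record.*

Apply (6) classically at the last state of block $j$. This gives a path $\pi'$ that agrees with $\pi$ up to that state and has $\mathit{start}$ at the next time $t_0$. Later it reaches $\mathit{found}$ without another $\mathit{start}$.

By (D), $\mathit{found}$ fails at $t_0$. Let $t_1>t_0$ be the first later time at which it holds. Then $t_1$ is a tick and $\mathit{same}$ holds at $t_1-1$. Hence $\mathit{echo}=\mathit{list}$ throughout the block $j'\ge j+1$ that ends at $t_1-1$. So the $\mathit{echo}$-word of block $j'$ is a record.

On $\pi'$, the proposition $\mathit{load}$ holds throughout block $j+1$ and fails throughout blocks $j+2,\dots,j'$. By (C), the $\mathit{echo}$-word of block $j'$ equals the $\mathit{rec}$-word of block $j$. The two paths share block $j$, so the claim follows.

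Now take a member of type $i$ and a path $\pi$ from it, with directions $u_1u_2\cdots$. By (B), its $\mathit{name}$-word in block $0$ is $q_i$. By (C), its $\mathit{rec}$-word in block $j+1$ consists of the $\mathit{name}$-, $\mathit{dir}$- and $\mathit{out}$-words of block $j$ and the $\mathit{name}$-word of block $j+1$.

By the claim and induction, the $\mathit{name}$-word of block $j$ is $\delta(q_i,u_1\cdots u_{j\ell})$. Reading the $\mathit{out}$ components of the records, we find that the $\Phi$-label of $\pi(t)$ is $\lambda(\delta(q_i,u_1\cdots u_t))$ for all $t\ge0$.

Consider all pairs $(\pi(t),\delta(q_i,u_1\cdots u_t))$, over all such paths and times. They form a $\Phi$-bisimulation. We have just shown that the labels agree. The forth condition holds because every finite path extends to a path. The back condition holds because every direction is available at every state. So each member of type $i$ is $\Phi$-bisimilar to $q_i$.

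Finally, fix a run of $T'$. By (E), each member has $\mathit{me}$ at a time $1\le t\le|x|$ at which $\mathit{quota}$ equals its type. Two members cannot have $\mathit{me}$ at the same time, since they could next disagree on $\mathit{coin}$, against (7). Hence at most $n_i$ members have type $i$. This proves (b).

**Step 4: Proof of (a).** Let $(K,T)\in\mathfrak F$; we may assume $T\neq\emptyset$. Choose a bisimilar template $\mathcal A$ as in Step 1, a shortest certificate $x$ for it, and a power of $x$ that $M$ accepts. Let this power have length $N$ and be accepted in $\tau$ steps. Take the tiling of Proposition 1(b).

Assign to each of the $n_i$ copies of $q_i$ its own position of $x$ with quota $i$. For each copy build a tree in which every node has one child for each choice of a direction, a value of $\mathit{coin}$, and one more bit. At a tick this bit sets $\mathit{load}$ for the block; elsewhere it is ignored. Label the tree as follows.

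- The node reached by the directions $u$ has $\Phi$-label $\lambda(\delta(q_i,u))$ and type $i$. The track $\mathit{out}$ follows (B).
- The tracks of (A) follow the tiling.
- In block $j$, the track $\mathit{name}$ spells the state of $\mathcal A$ reached after $j\ell$ steps.
- In block $0$, both $\mathit{rec}$ and $\mathit{echo}$ spell one fixed record. In later blocks they are determined by $\mathcal L_2$.
- The propositions $\mathit{same}$ and $\mathit{found}$ are false at the root. Afterwards they hold whenever the rules in (D) allow it.
- The proposition $\mathit{me}$ holds only at the assigned position, and $\mathit{wait}$ holds exactly before it.

The remaining values at the root are arbitrary. Every $\mathit{rec}$-word is a record, and hence so is every $\mathit{echo}$-word.

Within one tree, the labelled subtree at a node is determined by the following data:

- the label of the node;
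- its time, reduced modulo $N$ beyond $(\tau+2)N$;
- the $\mathit{name}$-, $\mathit{rec}$- and $\mathit{echo}$-words of the current block, which are fixed once that block is entered;
- the directions taken so far in the current block.

Identifying nodes of a tree that have equal data, we obtain an expansion of $(K,T)$ with $O(|T|(\tau+3)N|\Lambda|^{3\ell})$ states in total. Since $\ell=O(1+\log|W|)$, both $|x|$ and $|\Lambda|^{3\ell}$ are polynomial in $|W|+|T|$. In the polynomial-time case, so are $\tau$ and $N$.

All local rules hold. The $\mathrm{unif}$ and $\mathsf{AF}$ formulas in (A) and the last formula in (B) hold because the tiling is uniform. Formula (7) holds because at most one member has $\mathit{me}$ at any time.

For (6), consider the team at some time of a run. If the next time is not a tick, any successors will do. Otherwise let every member choose $\mathit{load}$ for the next block and never again. Each member then echoes one record forever. That record recurs on the $\mathit{list}$ track, so $\mathit{found}$ becomes true and stays true. Eventually all members have $\mathit{found}$ together, with no further $\mathit{start}$.

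Lastly, the structure obeys $(\mathit{row},\mathcal L_1)$ with period $N$ and $(\mathit{tick},\mathcal L_2)$ with period $\ell$. Two applications of Lemma 6(b) supply the two $\Delta$ formulas, multiplying the size by $O(N\ell)$. Lemma 4 preserves the conjuncts already established. ∎

*Proof of Theorem 9.* Suppose that $\varphi$ defines $\mathfrak F$ projectively. Finite expansions can be enumerated and model checked, which gives condition 1. Condition 2 is immediate. Conditions 3 and 4 follow from the three facts after Definition 2.

Conversely, let $\alpha$ witness condition 4. Put $\varphi=\alpha^\flat\wedge\varphi_{\mathfrak F}$, with disjoint hidden propositions in the two conjuncts.

Let $(K,T)\in\mathfrak F$. Its singleton subteams lie in $\mathfrak F$, so Lemma 7 gives an expansion satisfying $\alpha^\flat$. Proposition 10(a) gives one satisfying $\varphi_{\mathfrak F}$. Lemma 4 combines them.

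Now let $(K,T)\in\mathfrak K_{k,d}$ have an expansion satisfying $\varphi$. If $|T|=0$, it lies in $\mathfrak F$ by condition 3. If $|T|=1$, use Lemma 7 and condition 4. If $|T|\ge2$, use Proposition 10(b) and conditions 2 and 3.

For the last sentence of the theorem, add all teams with at most one member to the class and take $\alpha=\top$. ∎

For example, let $\mathcal P$ be any r.e. bisimulation-invariant property of pointed structures of out-degree at most $d$. It may say that the traces satisfy a given HyperLTL sentence, or that the reachable bisimulation quotient has a prime number of states. Then there is a CTL formula $\varphi$ such that $(K,w)$ has $\mathcal P$ iff two copies of $w$ have an expansion satisfying $\varphi$.

Likewise, the dependence atoms proposed in [1] add no projective power on $\mathfrak K_{k,d}$. They preserve conditions 1–3 and are true on singletons.

Bounding the size of the expansion gives an analogue of Fagin's theorem.

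**Theorem 11.** *Let $k\ge2$ and $d\ge1$, and consider only pairs of out-degree at most $d$ whose team has exactly $k$ members. A class $\mathfrak F$ of such pairs that is closed under bisimilarity is in $\mathrm{NP}$ iff there are a formula $\varphi$ and a polynomial $f$ such that $\mathfrak F$ consists of the pairs that have an expansion with at most $f(|W|)$ states satisfying $\varphi$.*

*Proof.* Given $\varphi$ and $f$, guess the expansion. Bisimilarity and, for fixed $k$, satisfaction can be checked in polynomial time. Conversely, take $\varphi_{\mathfrak F}$ from Proposition 10. In part (b), both $S$ and $T$ have $k$ members, so $S=T$. ∎

**Theorem 12.** *Let $\Phi=\{p,q\}$. The characterisation in Theorem 9 fails for width $2$ and unbounded out-degree. It also fails for out-degree $2$ and unbounded width.*

*Proof.* A team satisfies $\mathsf P[\alpha\,\mathsf U\,\beta]$ iff it satisfies $\beta$ or it satisfies $\alpha\wedge\mathsf{PX}\,\mathsf P[\alpha\,\mathsf U\,\beta]$. The same holds for $\mathsf W$.

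So if a team indexed by $I$ satisfies $\varphi$, induction on $\varphi$ yields at most $|\varphi|$ *obligations* $(J,\chi)$. Here $J\subseteq I$, the formula $\chi$ is a literal or begins with $\mathsf{EX}$ or $\mathsf{AX}$, and the members indexed by $J$ satisfy $\chi$ as a team. Moreover, any team indexed by a subset of $I$ that meets the restricted obligations satisfies $\varphi$. Fix witnessing successors for each $\mathsf{EX}$-obligation.

*Unbounded out-degree.* Consider the teams with at most two members, all bisimilar. This class meets conditions 1–4. Suppose that $\varphi$ defines it projectively.

Let $r$ have more than $|\varphi|$ pairwise non-bisimilar successors. Two copies of $r$ have an expansion, with members $u$ and $v$, that satisfies $\varphi$. Add a state $u'$ with the label of $u$. Give it only the witnessing successors of $u$, or one arbitrary successor of $u$ if there are none.

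The team of $u'$ and $v$ meets every obligation and so satisfies $\varphi$. But $u'$ has too few successors to be $\Phi$-bisimilar to $v$. Forgetting the hidden propositions gives a contradiction.

*Unbounded width.* Call a state *punctual* if all its paths first reach $q$ at one common time. Consider the teams that have at most one member or only punctual members. Again conditions 1–4 hold. Suppose that $\varphi$ defines this class projectively at out-degree $2$.

Let $w_n$ have two successors, one with $p$ and one without. Each starts a deterministic chain that first reaches $q$ after $n$ steps. Take an expansion of the team $w_1,\dots,w_m$ that satisfies $\varphi$, with members $u_1,\dots,u_m$. We may assume that it uses only $\Phi$ and the propositions of $\varphi$.

For large $m$, two members $u_n$ and $u_{n'}$ have the same label, occur in the same obligations, and agree for each $\mathsf{EX}$-obligation on whether their witness has $p$. Replace both by one new state $u$ with that label. Its successors are the $p$-successors of $u_n$ and the $\neg p$-successors of $u_{n'}$.

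For an $\mathsf{AX}$-obligation, every new successor team is a subteam of an old one. For an $\mathsf{EX}$-obligation, one of the two old witnesses is a successor of $u$. By downward closure all obligations are met, and the new team satisfies $\varphi$. It has $m-1\ge2$ members and is $\Phi$-bisimilar to a team in a structure of out-degree $2$. But $u$ is not punctual, a contradiction. ∎

## V. Complexity Results

This section concerns the logic of [1] itself. There is no hiding and no bound on out-degree or width.

### A. Model Checking

The *system complexity* asked about in [1] is the complexity of the following problem for a fixed formula $\varphi$.

> **Problem:** $\mathrm{MC}(\varphi)$.
> **Input:** A Kripke structure $K$ and a team $T$, listed member by member.
> **Question:** Does $K,T\models\varphi$ hold?

These problems lie in PSPACE [1, 2], and their asynchronous counterparts lie in P. Up to polynomial-time equivalence, nothing more can be said about them.

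**Theorem 13.** *For every nontrivial $L\in\mathrm{PSPACE}$ there is a CTL formula $\varphi$ such that $\mathrm{MC}(\varphi)$ and $L$ are equivalent under polynomial-time many-one reductions.*

*Proof.* Let $M$ be an LBA for a polynomially padded version of $L$, in which all padded words are nonempty. Take its tile system.

We use tracks $\mathit{in}\in\Gamma$ and $\mathit{bus}\in D\cup\{\mathit{alarm}\}$, and propositions $\mathit{tick}$, $\mathit{pick}$, $\mathit{mine}$, $\mathit{go}$ and $\mathit{win}$. Let $\mathcal L$ have the rules $\mathit{in}{=}a\leadsto \mathit{in}{=}a$ for $a\in\Gamma$, together with $\mathit{mine}\leadsto \mathit{mine}$ and $\neg \mathit{mine}\leadsto\neg \mathit{mine}$.

Let $\psi$ be the conjunction of $\Delta(\mathit{tick},\mathcal L)$, the formulas $\mathrm{unif}(\mathit{in}{=}a)$, and the following conditions, where $N$ denotes the period.

- Every state has a successor for each pair of values of $\mathit{pick}$ and $\mathit{bus}$.
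- In block $0$, $\mathit{mine}$ holds exactly at the first time with $\mathit{pick}$, if there is one.
- The proposition $\mathit{go}$ holds exactly at the second tick, which is time $N+1$.
- The proposition $\mathit{win}$ holds at a time $t\ge1$ in exactly two cases. The first is that $\mathit{bus}_t=\mathit{alarm}$ and $\mathit{mine}_t$ fails. The second is that $t>2N$, $\mathit{bus}_t\in D_{\rm acc}$, and the word $\mathit{bus}_{2N+1}\cdots \mathit{bus}_t$ passes the test below.

The test demands that the word consist of tiles, that $h(\mathit{bus})=\mathit{in}$ along it, and that it meet the conditions of an $N$-tiling. However, $V$ is checked only between consecutive positions with $\mathit{mine}$.

A deterministic finite automaton, independent of $N$, can monitor the last three conditions. It counts ticks up to three and stores two tiles and a few flags. We keep its state on a further track, so that all four conditions become local rules. By Lemmas 5 and 6(c), $\psi$ is 2-coherent.

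Put $\mathit{agree}=\bigwedge_a\mathrm{const}(\mathit{bus}{=}a)$. Since all bus values are always available, this says that all members currently have the same bus value. Let
$$\varphi=\psi\wedge\mathsf{AG}\big(\mathit{go}\to\mathsf{EX\,E}[\mathit{agree}\;\mathsf U\;(\mathit{agree}\wedge \mathit{win})]\big).$$

Suppose that $K,T\models\psi$ and $|T|\ge2$. Then $\mathit{in}$ spells $y^\omega$ on all paths, for one word $y$ of length $N$. We claim that
$$K,T\models\varphi\iff |T|<N\ \text{ or }\ M\text{ accepts }y.\tag{8}$$

At time $N+1$ each member *owns* at most one column, namely the residue modulo $N$ at which it has $\mathit{mine}$ forever. Every assignment of columns to members arises in some run.

If a column has no owner, all members write $\mathit{alarm}$ until that column comes round. They then win together.

If every column has an owner, they cannot win together by an alarm. They must write one common word from time $2N+1$ on, and $V$ is checked in every column. By Proposition 1 they can win together iff $M$ accepts $y$. Some run gives every column an owner iff $|T|\ge N$. This proves (8).

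To reduce $L$ to $\mathrm{MC}(\varphi)$, pad the input to a word $y$ of length $N$. Build the structure that displays $y^\omega$ and follows the rules above. Apart from a root, its states store the position modulo $N$, the owned column, the monitor state and the label. There are $O(N^2)$ of them. Take $N+1$ copies of the root and apply Lemma 6(b). By (8), the result satisfies $\varphi$ iff $M$ accepts $y$.

To reduce $\mathrm{MC}(\varphi)$ to $L$, decide teams with at most one member directly. For larger teams, test $\psi$ in polynomial time using 2-coherence. If it fails, the answer is no. Otherwise read $N$ and $y$ off any path. We have $N\le|W|$, since a repeated state at times $2,\dots,N+1$ would give a path with an early tick.

If $|T|<N$, the answer is yes. Otherwise remove the padding from $y$ and output the result; if $y$ is not a padded word, the answer is no. Known answers are mapped to fixed positive and negative instances of $L$. ∎

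So some CTL formula has a model checking problem equivalent to graph isomorphism, and each level of the polynomial hierarchy has a formula complete for it. By Ladner's theorem [23], some formula is NP-intermediate unless $\mathrm P=\mathrm{NP}$.

### B. Satisfiability

Satisfiability by a nonempty team reduces to singletons, so it never tests synchronisation. The consistency of a specification for $k$ processes is the following problem, raised in the conclusion of [1].

> **Problem:** $\mathrm{SAT}_k$.
> **Input:** A CTL formula $\varphi$.
> **Question:** Are there a finite structure $K$ and a team $T$ with $|T|=k$ and $K,T\models\varphi$?

It is suggested there that multisets reduce this to ordinary satisfiability. However, copies of a state may follow different paths. For instance, $\mathsf{EX}p\wedge\mathsf{EX}\neg p\wedge\mathsf{AX}\,\mathrm{const}(p)$ is satisfiable, but not by a team with two members.

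**Theorem 14.** *For every $k\ge2$, $\mathrm{SAT}_k$ is $\Sigma^0_1$-complete. Deciding whether a formula belongs to $\mathrm{SAT}_k$ for all $k$ is $\Pi^0_2$-complete.*

*Proof.* The upper bounds hold because model checking is decidable.

For the lower bounds, let $A_e$ be the $e$-th r.e. set, and let $\mathfrak F_e$ consist of the pairs in $\mathfrak K_{1,1}$ with $|T|\le|A_e|$. This class is r.e., uniformly in $e$, and closed under bisimilarity. Proposition 10 computes a formula $\varphi_e$ such that, for every $k\ge2$,
$$\varphi_e\in\mathrm{SAT}_k\iff|A_e|\ge k.$$
The condition $|A_e|\ge k$ is $\Sigma^0_1$-complete, and infinity of $A_e$ is $\Pi^0_2$-complete. ∎

Boolean negation is defined by $K,T\models{\sim}\varphi$ iff $K,T\not\models\varphi$. The next statement answers the open TeamCTL entry in [2, Fig. 1].

**Corollary 15.** *Satisfiability in finite structures is undecidable for synchronous team CTL with Boolean negation.*

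*Proof.* Let $p$ be fresh. A team satisfying $\varphi\wedge{\sim}p\wedge{\sim}\neg p$ has at least two members, so $\varphi\in\mathrm{SAT}_2$ by downward closure. Conversely, given a two-member model of $\varphi$, place the members in disjoint copies of the structure and let $p$ hold in just one copy. ∎

## VI. Future Work

Theorem 12 shows that unbounded out-degree or width brings additional closure properties. We do not have a characterisation in those cases. For infinite structures of bounded out-degree, it is natural to ask whether $\Sigma^1_1$ takes the place of r.e.

Theorem 13 rules out a short list of complexities for single formulas unless complexity classes collapse. It leaves room for classifications of operator fragments. The nested $\mathsf{AG}$ operators in (5) suggest looking for decidable cases of $\mathrm{SAT}_k$ among formulas of small temporal depth.

## VII. Conclusion

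Two members that share a clock can measure distances on each other's paths, and plain CTL can make them do so. At bounded out-degree and width, hidden propositions then define every r.e., bisimulation invariant, downward closed property of teams with at least two members. Without hiding, the same mechanism makes satisfiability for two processes undecidable and lets fixed formulas realise every nontrivial polynomial-time degree in PSPACE.

## References

[1] A. Krebs, A. Meier, J. Virtema. A team based variant of CTL. *TIME*, 2015. arXiv:1505.01964.

[2] A. Krebs, A. Meier, J. Virtema, M. Zimmermann. Synchronous team semantics for temporal logics. arXiv:2409.18667.

[3] E. M. Clarke, E. A. Emerson. Design and synthesis of synchronization skeletons using branching time temporal logic. *Logics of Programs*, 1981.

[4] W. Hodges. Compositional semantics for a language of imperfect information. *Logic Journal of the IGPL* 5, 1997.

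[5] J. Väänänen. *Dependence Logic*. Cambridge University Press, 2007.

[6] Juha Kontinen, J. Väänänen. On definability in dependence logic. *Journal of Logic, Language and Information* 18, 2009.

[7] L. Hella, K. Luosto, K. Sano, J. Virtema. The expressive power of modal dependence logic. *Advances in Modal Logic*, 2014.

[8] G. D'Agostino, M. Hollenberg. Logical questions concerning the μ-calculus: interpolation, Lyndon and Łoś–Tarski. *Journal of Symbolic Logic* 65, 2000.

[9] G. D'Agostino. Uniform interpolation for propositional and modal team logics. arXiv:1810.05395.

[10] M. Lück. On the complexity of linear temporal logic with team semantics. *Theoretical Computer Science*, 2020. arXiv:2004.12682.

[11] J. Virtema, J. Hofmann, B. Finkbeiner, Juha Kontinen, F. Yang. Linear-time temporal logic with team semantics: expressivity and complexity. *FSTTCS*, 2021. arXiv:2010.03311.

[12] J. O. Gutsfeld, A. Meier, C. Ohrem, J. Virtema. Temporal team semantics revisited. *LICS*, 2022. arXiv:2110.12699.

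[13] K. Chatterjee, L. Doyen. Computation tree logic for synchronization properties. *ICALP*, 2016. arXiv:1604.06384.

[14] F. Laroussinie, N. Markey. Quantified CTL: expressiveness and complexity. *Logical Methods in Computer Science*, 2014. arXiv:1411.4332.

[15] W. Craig, R. L. Vaught. Finite axiomatizability using additional predicates. *Journal of Symbolic Logic* 23, 1958.

[16] R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. *Complexity of Computation*, 1974.

[17] J. Y. Halpern, M. Y. Vardi. The complexity of reasoning about knowledge and time I: lower bounds. *Journal of Computer and System Sciences* 38, 1989.

[18] A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.

[19] D. Berwanger, M. van den Bogaard. Consensus game acceptors and iterated transductions. arXiv:1501.07131.

[20] D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.

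[21] M. Latteux, D. Simplot. Context-sensitive string languages and recognizable picture languages. *Information and Computation* 138, 1997.

[22] Jarmo Kontinen. Coherence and computational complexity of quantifier-free dependence logic formulas. *Studia Logica* 101, 2013.

[23] R. E. Ladner. On the structure of polynomial time reducibility. *Journal of the ACM* 22, 1975.
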